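# Neural Network Approximations of Nonlinear PDEs: The Doubly Exponential Bound Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Marwah, Lipton, Lu and Risteski bounded the Barron norm needed to $\epsilon$-approximate the minimizer of a uniformly convex energy on $[0,1]^d$. For a nonlinearity of degree $p$ their bound is $d^{\,p^{O(\log(1/\epsilon))}}$, against $d^{O(\log(1/\epsilon))}$ for linear equations. We prove that the extra exponential is necessary, and we determine the top exponent asymptotically to within a factor of two. For condition number $\kappa$ and large $p$, the worst-case Barron norm and two-layer width are $d^{\,p^{T}}$, where $T$ lies between $(1-o(1))\log(1/\epsilon)/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ and $(1+o(1))\log(1/\epsilon)/\log\frac{\sqrt\kappa}{\sqrt\kappa-1}$. The lower bound allows arbitrary weights and activations, and holds with Dirichlet or periodic boundary conditions. The upper bound is for periodic ones. We also show that a nonlinearity and a source that both have polynomial Barron norm can force superpolynomial width at a fixed accuracy. The proof builds a version of the sum-check protocol into a convex Lagrangian.

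## 1 Introduction

A standard way to show that a high-dimensional PDE has a solution close to a small neural network is to simulate an iterative solver and track the size of its iterates. For linear elliptic equations each step multiplies the size by a power of $d$. This gives networks of size $d^{O(\log(1/\epsilon))}$ (Marwah et al., 2021; Chen et al., 2021).

Marwah et al. (2023) extended the method to nonlinear variational PDEs. Each step now raises the Barron norm to the power $p$, so $T$ steps cost $d^{O(p^T)}$. The exponent of $d$ becomes a power of $1/\epsilon$, and that power grows with the condition number. The bound describes the iterates, and their limit might be much simpler. We therefore ask:

*Must the solution of a nonlinear variational PDE be as complex as the gradient iterates that converge to it?*

We show that in the worst case it must. The difficulty is that a well-conditioned convex problem is stable. A product of many signals is sensitive to each of them, so a stable problem that computes the product directly can give it only a small amplitude. We avoid this loss by computing on codewords of an error-correcting code. Each round multiplies the exponent of $d$ by $p^{1-o(1)}$, while the amplitude decays no faster than in the worst *linear* problem.

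## 2 Overview of Results

Let $\Omega=[0,1]^d$. Let $V$ be either $H_0^1(\Omega)$ or the periodic space $H^1_{\rm per}(\Omega)$ modulo constants.

**Definition 1 (Variational problem).** A problem with condition number $\kappa>1$ consists of a smooth $L:\Omega\times\mathbb R^d\to\mathbb R$ with $\kappa^{-1}I\preceq\nabla_\zeta^2L(x,\zeta)\preceq I$ everywhere, and a mean-zero $f\in L^2(\Omega)$. Its solution $u^\star\in V$ minimizes
$$\mathcal E(u)=\int_\Omega \big(L(x,\nabla u)-fu\big)\,dx .$$
We require the normalization $\|\nabla u^\star\|_2\le1$.

Errors are measured by $\|\nabla(v-u^\star)\|_2$. Put
$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad T_-=\frac{\log(1/\epsilon)}{\log(1/\rho_\kappa)},\qquad T_+=\frac{\log(1/\epsilon)}{-\log(1-\kappa^{-1/2})}.$$
Then $T_-\le T_+\le2T_-$. For large $\kappa$ both are of order $\sqrt\kappa\log(1/\epsilon)$, and $T_+/T_-\to1$ as $\kappa\to1$.

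**Theorem 1 (Informal).** *For nonlinearities of large degree $p$ and data of size $\mathrm{poly}(d)$, the worst-case exponent of $d$ lies between $p^{(1-o(1))T_-}$ and $p^{(1+o(1))T_+}$. For nonlinearities of Barron norm $\mathrm{poly}(d)$, the lower bound holds with $\log d$ in place of $p$.*

The formal statements are in Section 5.

## 3 Related Work

The closest work is Marwah et al. (2023), whose upper bound uses on the order of $\kappa^6\log(1/\epsilon)$ steps in our normalization. Later Barron regularity results include Feng and Lu (2025) for Hamilton–Jacobi–Bellman equations and Chen et al. (2026) for linear equations. On the negative side, Wojtowytsch (2026) gives harmonic functions with Barron boundary data that are not Barron, although they are cheap to approximate. Rezaei and Wojtowytsch (2026) study energy gaps between Barron and Lipschitz functions. We know of no published lower bound on the exponent of $d$ for the problems considered here.

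Depth separations provide functions that are hard for two-layer networks (Eldan and Shamir, 2016; Daniely, 2017), including compositions of Barron functions (Lee et al., 2017). Zhu and Ren (2026) treat arbitrary ridge functions on cubes. Our hard function is an oscillating function of an inner product, like Daniely's, and we do not claim its hardness as a new phenomenon. The new task is to make it appear, with large amplitude, in the solution of a well-conditioned PDE with simple data.

Several ingredients are borrowed.

- Safran et al. (2025) make a hard function Lipschitz by placing its inputs far apart.
- Our recursion follows the sum-check protocol of Lund et al. (1992).
- The rate $\rho_\kappa$ is that of the worst-case quadratic chain in Nesterov (2004).
- Lemmas 1, 3 and 4 use classical devices of Logan and Shepp (1975), Alon and Roichman (1994), and Newman and Shapiro (1964), respectively.
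- Our upper bound is the argument of Marwah et al. (2023), run with the optimal gradient method of Taylor and Drori (2023).

## 4 Notation and Definitions

We write $e(\theta)=e^{2\pi i\theta}$, and $|\theta|_{\mathbb T}$ for the distance from $\theta$ to $\mathbb Z$. The symbol $\odot$ denotes the coordinatewise product of real vectors, and $\langle M,X\rangle=\operatorname{tr}(M^\top X)$. We identify $\mathbb C$ with $\mathbb R^2$.

### 4.1 Barron Norms

Following Barron (1993), let
$$\|g\|_{\mathcal B}=\inf\Big\{\int(1+|\omega|)\,d|\mu|(\omega)\;:\;g(x)=\int e(\omega\cdot x)\,d\mu(\omega)\text{ on the domain of }g\Big\}.$$
Restricting $\mu$ to $\mathbb Z^d$ gives the larger Fourier series norm $\|g\|_{\rm per}$ used by Marwah et al. (2023).

A network of width $N$ is a sum $\sum_{i\le N}\sigma_i(w_i\cdot x)$, with arbitrary $w_i\in\mathbb R^d$ and arbitrary locally Lipschitz $\sigma_i$. Among all $v$ with $\|\nabla(v-u^\star)\|_2\le\epsilon$, let $\mathsf B_\epsilon$ be the infimum of $\|v\|_{\mathcal B}$ and let $\mathsf N_\epsilon$ be the least width. No boundary condition is imposed on $v$.

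### 4.2 First-Order Schemes

Let $\mathcal P$ be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto $\nabla V$. In terms of $g=\nabla u$, a unit gradient step preconditioned by $(-\Delta)^{-1}$ is
$$\mathcal G(g)=\mathcal P\big(g-\nabla_\zeta L(\cdot,g)\big)+\nabla(-\Delta)^{-1}f .$$
This map is a $(1-1/\kappa)$-contraction of $L^2(\Omega;\mathbb R^d)$ with fixed point $\nabla u^\star$.

An *$A$-scheme* is a recursion $g_0=0$, $g_t=\sum_{l<t}\gamma_{t,l}\,\mathcal G(g_l)$, whose coefficients do not depend on $d$ and satisfy $\sum_l|\gamma_{t,l}|\le A$. Gradient descent with step size at most one is a $1$-scheme. Larger $A$ allows momentum.

## 5 Main Result

**Assumption 1.** A family of problems indexed by $d$, with condition number $\kappa$, is *$(p,\kappa,A)$-admissible* if there are functions $\tilde L(x,\zeta)$, polynomial of degree at most $p+1$ in $\zeta$, with the following properties.

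1. For large $d$, the source $f$ and the coefficients of $\tilde L$ are trigonometric polynomials with frequencies of norm at most $d^{10}$. Their norms $\|\cdot\|_{\rm per}$ sum to at most $d^{10}$.
2. For every $A$-scheme run with $\tilde L$ in place of $L$, and every fixed $t$,
$$\|\nabla_\zeta L(\cdot,g_t)-\nabla_\zeta\tilde L(\cdot,g_t)\|_2\to0\qquad(d\to\infty).$$

This is the polynomial setting of Marwah et al. (2023, Lemma 10), with one necessary change. They state the closeness of $\nabla L$ and $\nabla\tilde L$ for all $\zeta$. Since $\nabla_\zeta L$ grows linearly, that would force a polynomial $\nabla_\zeta\tilde L$ to be affine. Their error analysis (their Lemma 11) uses closeness only at the iterates, so we require it there.

One could instead take the polynomial itself as the Lagrangian and give up the global upper bound on the Hessian. Our lower bound covers that reading too.

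**Theorem 2 (Main Result).** *Fix $\kappa>1$, $A\ge1$ and $\eta\in(0,1)$. There are $p_0$ and $\epsilon_0>0$ such that the following hold for all $p\ge p_0$ and $\epsilon\le\epsilon_0$.*

*(a) There is a family that is $(p,\kappa,A)$-admissible for both boundary conditions and satisfies, for both and for all large $d$,*
$$\min(\mathsf B_\epsilon,\mathsf N_\epsilon)\ge d^{\,p^{(1-\eta)T_-}}.$$
*Moreover $\nabla_\zeta^2\tilde L\succeq\kappa^{-1}I$ everywhere, and the same bound holds for the minimizer of the energy with Lagrangian $\tilde L$.*

*(b) If $A$ is at least a constant $A_\kappa$, then every $(p,\kappa,A)$-admissible periodic family satisfies, for all large $d$,*
$$\max(\mathsf B_\epsilon,\mathsf N_\epsilon)\le d^{\,p^{(1+\eta)T_+}}.$$

The next theorem does not involve Assumption 1.

**Theorem 3 (Barron Lagrangians).** *Fix $\kappa>1$ and $\eta\in(0,1)$. For every sufficiently small fixed $\epsilon$ and all large $d$, there is a problem with condition number $\kappa$ and*
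$$L(x,\zeta)=\tfrac12\textstyle\sum_i\mu_i\zeta_i^2+\Psi(x,\zeta),$$
*where the $\mu_i$ are constants, $\Psi$ and each $\partial_{\zeta_i}\Psi$ have Barron norm at most $d^{10}$ on all of $\mathbb R^{2d}$, and $\|f\|_{\mathcal B}\le d^{10}$. For both boundary conditions it satisfies*
$$\min(\mathsf B_\epsilon,\mathsf N_\epsilon)\ge d^{\,(\log d)^{(1-\eta)T_-}}.$$

The double exponential, without the sharp rate, already appears at $p=2$.

**Proposition 4.** *For every $\kappa>1$ there is $c>0$ such that, for all small $\epsilon$, some $(2,\kappa,1)$-admissible family has $\min(\mathsf B_\epsilon,\mathsf N_\epsilon)\ge d^{\,\epsilon^{-c}}$ for large $d$.*

*Remark 1:* For $\kappa\ge2$, Theorem 2 says that the exponent of $d$ is $(1/\epsilon)^{\Theta(\sqrt\kappa\log p)}$. In particular, no bound $d^{O(\epsilon^{-C})}$ with an absolute constant $C$ is possible.

*Remark 2:* Theorem 3 shows that a Lagrangian of small Barron norm does not guarantee a network of polynomial size. This holds at fixed accuracy and for $\kappa$ arbitrarily close to $1$.

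*Remark 3:* The gradient norm is the one in the formal theorem of Marwah et al. (2023). With normalized energy, the $L^2$ question is trivial on the Dirichlet cube, because $\|u^\star\|_2\le1/(\pi\sqrt d)$.

## 6 Proof of Main Result

The lower bounds are proved in two parts.

1. We show that a finite-dimensional convex function with suitable symmetries yields a PDE whose solution contains a hard function.
2. We construct such a function on a tree of depth $T$. The hard function has about $p^T$ variables and amplitude about $\rho_\kappa^T$.

Theorem 2(b) is proved in Appendix C and Proposition 4 in Appendix D.

### 6.1 From Finite-Dimensional Models to PDEs

We start with the hard function.

**Lemma 1.** *Let $3\le n\le d^{o(1)}$, and let $g$ be within $1/4$ of $e(d\,x'\cdot x'')$ in $L^2([0,1]^n\times[0,1]^n)$. If $g=\int e(\omega\cdot(x',x''))\,d\mu(\omega)$, then $\mu$ has total variation at least $\frac34d^{n/2}$. If $g$ is a sum of $N$ bounded complex ridge functions, then $N\ge d^{n/2}$ for large $d$.*

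In contrast, $e(d\,x'^\top Qx'')$ depends on only two linear forms when $Q$ has rank one. We want an equation that turns rank-one phases into a full-rank phase.

**Definition 2 (Model).** A *model of order $n$ and amplitude $a>0$* consists of nonzero integer $n\times n$ matrices $Q_1,\dots,Q_{J/2}$, a smooth function $W$ on $\mathbb C^{J/2}=\mathbb R^J$, and a point $z^\circ$, such that:

- **(M1)** $\kappa^{-1}I\preceq\nabla^2W\preceq I$, and $W$ is invariant under $U(Y)=\operatorname{diag}\big(e(\langle Q_l,Y\rangle)\big)_l$ for every real matrix $Y$.
- **(M2)** $Q_1$ is a positive multiple of $I$, $z_1^\circ=a$, and $|z^\circ|=1/2$. The vector $F^\circ=\nabla W(z^\circ)$ vanishes at every coordinate $l$ with $\operatorname{rank}Q_l>1$.

Write $G(z)=z-\nabla W(z)+F^\circ$. The model is *$(p,A)$-polynomial* if, in addition:

- **(M3)** There is a product $\mathcal Z\ni z^\circ$ of centered balls, each in a group of complex coordinates, with $G(\mathcal Z)\subset A^{-1}\mathcal Z$. On $\mathcal Z$, $W$ equals a polynomial $\tilde W$ of degree at most $p+1$.

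To obtain a scalar PDE, we store each real coordinate of $z$ as the slope of a fast sawtooth. Split $x=(x',x'',y,x''')$ with $x',x''\in[0,1]^n$ and $y\in[0,1]^J$. Identify $\mathbb R^J$ with the $y$-block of $\mathbb R^d$, and write $\zeta_y$ for the component of $\zeta$ in that block.

Let $\mathrm{sq}(t)=\operatorname{sign}\sin2\pi t$, and let $\mathrm{sq}_d$ be its $d$-th Fejér mean. Put $\varsigma_i=\mathrm{sq}(d^2y_i)$ and $\bar\varsigma_i=\mathrm{sq}_d(d^2y_i)\in[-1,1]$. Define
$$L(x,\zeta)=\tfrac12|\zeta-\zeta_y|^2+\sum_{\nu\in\{\pm1\}^J}\pi_\nu(x)\,W(\nu\odot\zeta_y),\qquad \pi_\nu=\prod_{i=1}^J\frac{1+\nu_i\bar\varsigma_i}{2}.\tag{1}$$
The $\pi_\nu$ are probabilities, so $L$ has the Hessian bounds of Definition 1.

**Lemma 2 (Embedding).** *For each $d$ take a model of order $n\ge3$. Suppose that $a$ is bounded below, and that $n$, $J$ and the entries of the $Q_l$ are at most $d^{o(1)}$ in size. For large $d$ there is $f$ with $\|f\|_{\mathcal B}\le d^{10}$ such that, for both boundary conditions, (1) and $f$ form a problem with*
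$$\min(\mathsf B_{a/8},\mathsf N_{a/8})\ge d^{n/3}.$$
*If the model is independent of $d$ and $(p,A)$-polynomial, the family can be taken $(p,\kappa,A)$-admissible. If also $\nabla^2\tilde W\succeq\kappa^{-1}I$ everywhere, then $\nabla_\zeta^2\tilde L\succeq\kappa^{-1}I$, and the bound holds for the minimizer with Lagrangian $\tilde L$.*

Both lemmas are proved in Appendix A.

### 6.2 A Model with Slowly Decaying Amplitude

For an integer $K\ge4$, put
$$c_j=\frac2K\Big(1-\frac j{K+1}\Big),\qquad D(\theta)=\sum_{j=1}^Kc_j(1-\cos2\pi j\theta).$$
Then $\sum_jc_j=1$ and $c_j\ge K^{-2}$. If a phase $\theta$ is encoded by the unit vector $(\sqrt{c_j}\,e(j\theta))_j$, two encodings have squared distance $2D(\theta-\theta')$.

The next lemma says that a full-rank phase is an almost $1$-Lipschitz function of a short list of rank-one phases. It plays the role of soundness in one round of sum-check.

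**Lemma 3 (Code).** *Fix $K\ge4$ and $s\ge1$. For each $r\ge2$ there are integer $r^s\times r^s$ matrices $M_0,\dots,M_m$, with $m=O(r^{s+1}\log r)$ and entries of size $e^{O(r\log r)}$, such that $M_0$ is a positive multiple of $I$, the matrices $M_1,\dots,M_m$ have rank one, and*
$$\Big(1-\frac3K\Big)D(\langle M_0,X\rangle)\le\frac1m\sum_{i=1}^mD(\langle M_i,X\rangle)\qquad\text{for every real }X.\tag{2}$$

We will realize this map by projecting onto a convex hull of codewords. The projection is then replaced by the gradient of a polynomial, or of a Barron function.

**Lemma 4 (Smoothing).** *For $R_0\ge1$ and $\delta\in(0,1)$ there is $C$ with the following property. Let $\mathcal K\subset\mathbb R^k$ be a compact convex subset of the ball of radius $R_0$, invariant under a group of orthogonal maps. Let $\Pi$ be the projection onto $\mathcal K$. There is a smooth invariant $h$ with $-\delta I\preceq\nabla^2h\preceq(1+\delta)I$ everywhere and*
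$$|\nabla h(w)-\Pi(w)|\le\delta,\qquad\operatorname{dist}(\nabla h(w),\mathcal K)\le\delta/k\qquad(|w|\le R_0).\tag{3}$$
*It can be chosen to satisfy either one of the following.*

- *(P) On $|w|\le R_0$, $h$ equals a polynomial $\tilde h$ of degree at most $Ck$, with $\nabla^2\tilde h\preceq(1+\delta)I$ everywhere.*
- *(B) $\hat h$ is supported in the ball of radius $Ck$, and $\|\hat h\|_1\le(Ck)^{Ck}$.*

Placing one such function at each internal node of an $m$-ary tree gives the model.

**Lemma 5 (Tree).** *Fix $\kappa>1$, $0<\rho<\rho_\kappa$, $A\ge1$ and $s\ge1$. There are $c>0$ and $r_0$ such that, for all $r\ge r_0$ and $T\ge1$, there is a model of order $r^{sT}$ and amplitude at least $c\rho^T$. Its matrices have entries of size $e^{O(Tr\log r)}$, and $J\le k^T$ for some $k=O(r^{s+1}\log r)$. It can be chosen to satisfy either one of the following.*

- *(P) It is $(r^{s+2},A)$-polynomial, and $\nabla^2\tilde W\succeq\kappa^{-1}I$ everywhere.*
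- *(B) $W$ is a diagonal quadratic form plus at most $J$ functions of $k$ real coordinates each. Their Fourier transforms have $L^1$ norm $k^{O(k)}$ and support in a ball of radius $k^{O(T)}$.*

These three lemmas are proved in Appendix B.

### 6.3 Completing the Lower Bounds

*Proof of Theorem 2(a).* Choose $s$ with $s/(s+2)>1-\eta/4$. Choose $\rho<\rho_\kappa$ with $\log\rho_\kappa/\log\rho>1-\eta/4$. Let $r=\lfloor p^{1/(s+2)}\rfloor$, and let $T$ be the largest integer with $c\rho^T\ge8\epsilon$.

For large $p$ we have $r^s\ge p^{1-\eta/4}$, and for small $\epsilon$ we have $T\ge(1-\eta/4)T_-$. Hence the model of Lemma 5(P) has order
$$n=r^{sT}\ge p^{(1-\eta/2)T_-}\ge3p^{(1-\eta)T_-}.$$
Apply Lemma 2. ∎

*Proof of Theorem 3.* Make the same choices with $\log d$ in place of $p$, and use Lemma 5(B). Since $T$ is fixed, $n$, $J$ and all matrix entries are $d^{o(1)}$. Lemma 2 gives the lower bound and the bound on $f$.

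The sign average in (1) does not change a diagonal quadratic form. Each remaining term involves only $k$ signs, and the Fourier coefficients of $\mathrm{sq}_d$ have $\ell^1$ norm $O(\log d)$. So each such term is the Fourier transform, in $(x,\zeta)$, of a measure of total variation at most $(C\log d)^kk^{O(k)}$. This is $d^{o(1)}$, because $k\log\log d=o(\log d)$.

The frequencies are at most $d^{3+o(1)}$ in $x$ and $d^{o(1)}$ in $\zeta$. Thus $\Psi$ and each $\partial_{\zeta_i}\Psi$ have Barron norm at most $d^{3+o(1)}$. ∎

## 7 Conclusion and Future Work

For nonlinear variational PDEs, simulating an accelerated gradient method gives essentially the right two-layer complexity. The number of iterations, which looked like a feature of the proof, appears in the complexity of the solution itself.

Three questions remain open.

- We have not closed the gap between $T_-$ and $T_+$. These are the optimal first-order iteration counts for quadratic and for general strongly convex functions.
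- Theorem 2(a) needs $p$ large in terms of $\kappa$, so the behavior for fixed $p$ and $\kappa\to\infty$ is undetermined.
- Theorem 3 is quasi-polynomial. We do not know whether a Barron Lagrangian can force exponential width at fixed accuracy.

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- N. Arcozzi. Riesz transforms on compact Lie groups, spheres and Gauss space. *Arkiv för Matematik*, 1998.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Z. Chen, L. Huang, M. Yang and S. Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381, 2026.
- Z. Chen, J. Lu and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. *NeurIPS*, 2021.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
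- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- Y. Feng and J. Lu. Solution theory of Hamilton–Jacobi–Bellman equations in spectral Barron spaces. arXiv:2503.18656, 2025.
- H. Lee, R. Ge, T. Ma, A. Risteski and S. Arora. On the ability of neural nets to express distributions. *COLT*, 2017.
- B. Logan and L. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.*, 1975.
- C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- T. Marwah, Z. Lipton, J. Lu and A. Risteski. Neural network approximations of PDEs beyond linearity: a representational perspective. *ICML*, 2023. arXiv:2210.12101.
- T. Marwah, Z. Lipton and A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. *NeurIPS*, 2021.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
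- D. Newman and H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.
- N. Rezaei and S. Wojtowytsch. The Barron–Lipschitz energy gap and depth separation phenomena in scientific machine learning. arXiv:2607.25905, 2026.
- I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. *COLT*, 2025.
- A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 2023. arXiv:2101.09741.
- S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100, 2026.
- Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

## A Proofs from Section 6.1

### A.1 Proof of Lemma 1

Write $E=e(d\,x'\cdot x'')$. By Plancherel, for $\psi\in L^2([0,1]^n)$,
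$$\int_{[0,1]^n}\Big|\int\psi(x')\overline{E(x',x'')}\,dx'\Big|^2dx''\le d^{-n}\|\psi\|_2^2.\tag{4}$$
So every plane wave has inner product at most $d^{-n/2}$ with $E$ in absolute value. Since $|\langle g,E\rangle|\ge3/4$, the first claim follows.

For the second claim, take a ball of radius $1/(4n)$ whose center is uniform in $[\frac1{4n},1-\frac1{4n}]^n$. A uniform point of this random ball has density at most $2$. Hence some such ball $B$ satisfies $\mathbb E_{x''}\|g-E\|_B^2\le1/8$, where $\|\cdot\|_B$ is the normalized $L^2$ norm in $x'\in B$.

Let $S$ be the orthogonal projection in $L^2(B)$ onto polynomials of degree at most $3d$. The phase of $E$ differs from its value at the center of $B$ by at most $2\pi d\sqrt n/(4n)\le d$. Taylor's theorem gives $\|SE-E\|_B\le d^{3d}/(3d)!=o(1)$. Therefore $\mathbb E_{x''}\|Sg-E\|_B^2\le1/4$ for large $d$.

Conditional expectation on $B$, given one linear form, preserves polynomials of degree at most $3d$. Indeed, on the unit ball with coordinates $(t,w)$, the conditional mean of $t^jw^\alpha$ given $t$ is a multiple of $t^j(1-t^2)^{|\alpha|/2}$, and it vanishes for odd $|\alpha|$. Being self-adjoint, this conditional expectation commutes with $S$. Thus $S$ maps a ridge function to a ridge polynomial in the same direction.

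It follows that all the functions $Sg(\cdot,x'')$ lie in one space of dimension at most $N(3d+1)$. The projection of $E(\cdot,x'')$ onto that space has mean squared norm at least $3/4$. Applying (4) to an orthonormal basis gives
$$\tfrac34\le N(3d+1)\,d^{-n}/|B|.$$
Since $|B|\ge(2n^{3/2})^{-n}$ and $3\le n\le d^{o(1)}$, we get $N\ge d^{n/2}$. ∎

### A.2 Proof of Lemma 2

Write $Q_1=c_*I$, and set
$$U_x=U\big((d/c_*)\,x'x''^\top\big),\qquad Z[z](x)=\varsigma\odot U_xz.$$
The first complex coordinate of $U_xz^\circ$ is $a\,e(d\,x'\cdot x'')$. The Fourier coefficients of $\mathrm{sq}$ are bounded by $1/|l|$, so
$$\Big\|\sum_i|\varsigma_i-\bar\varsigma_i|\Big\|_2=O(Jd^{-1/2})=o(1).\tag{5}$$
Invariance gives $\nabla W(0)=0$, and hence $|\nabla W(z)|\le|z|$.

**The source.** Let $\Phi=U_xF^\circ$. By (M2), each nonzero complex coordinate of $\Phi$ is a bounded multiple of $e(b\,\ell(x')\ell'(x''))$. Here $|b|\le d^{1+o(1)}$, and $\ell,\ell'$ are linear forms whose coefficients have $\ell^1$ norm one.

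Multiply $e(btt')$ by a fixed smooth cutoff equal to one on $[-1,1]^2$. In two dimensions the $H^3$ norm controls the Barron norm, by Cauchy–Schwarz. So each coordinate of $\Phi$ has Barron norm at most $d^{3+o(1)}$.

If the model is independent of $d$, we replace $\Phi$ by a trigonometric polynomial as follows. Choose $\chi_d\in C_c^\infty((0,1)^{2n})$ with $0\le\chi_d\le1$, $\chi_d\to1$ in $L^2$, and $\|\chi_d\|_{C^{2n+2}}=d^{o(1)}$. For every real frequency $\omega$,
$$\sum_{l\in\mathbb Z^{2n}}(1+|l|)\,|\hat\chi_d(l-\omega)|\le d^{o(1)}(1+|\omega|).$$
Thus the coordinates of $\chi_d\Phi$ have norm $\|\cdot\|_{\rm per}\le d^{3+o(1)}$. Truncating their Fourier series at $|l|\le d^4$ changes them by $o(1)$ uniformly. We rename the result $\Phi$.

In both cases put
$$F=\bar\varsigma\odot\Phi,\qquad f=-\operatorname{div}F=-\sum_id^2\,\mathrm{sq}_d'(d^2y_i)\,\Phi_i.$$
Each factor $d^2\,\mathrm{sq}_d'(d^2y_i)$ has norm $\|\cdot\|_{\rm per}=O(d^6)$. So $\|f\|_{\mathcal B}\le d^{9+o(1)}$, and for a fixed model also $\|f\|_{\rm per}\le d^{9+o(1)}$.

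The field $F$ is uniformly bounded, and $\|F-Z[F^\circ]\|_2=o(1)$ by (5). It has only $y$-components and is periodic in $y$. Hence $f$ has mean zero, and $\nabla(-\Delta)^{-1}f=\mathcal PF$ for both boundary conditions.

**The fields $Z[z]$ are almost gradients.** Let $|z|=O(1)$, and let $\mathrm{tri}$ be a periodic primitive of $\mathrm{sq}$. The function
$$w=d^{-2}\sum_i\mathrm{tri}(d^2y_i)\,(U_xz)_i$$
satisfies $|w|\le d^{-2+o(1)}$ and $|\nabla w-Z[z]|\le d^{-1+o(1)}$. Multiply it by $\min\{1,d^{3/2}\operatorname{dist}(x,\partial\Omega)\}$, which differs from one on a set of measure at most $2d^{-1/2}$. The product $w_z$ lies in $H_0^1$, has uniformly bounded gradient, and satisfies
$$\|\nabla w_z-Z[z]\|_2=o(1).\tag{6}$$

**The solution.** In $\nabla_\zeta L(x,Z[z])$, the term $\nu=\varsigma(x)$ contributes $\pi_\varsigma Z[\nabla W(z)]$, by invariance. The other terms are bounded and have total weight at most $\frac12\sum_i|\varsigma_i-\bar\varsigma_i|$. By (5) and (6), in $L^2$,
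$$\nabla_\zeta L(\cdot,Z[z])=Z[\nabla W(z)]+o(1),\qquad\mathcal G(Z[z])=Z[G(z)]+o(1).\tag{7}$$
Since $G(z^\circ)=z^\circ$ and $\mathcal G$ is a contraction,
$$\|\nabla u^\star-Z[z^\circ]\|_2=o(1).\tag{8}$$
In particular $\|\nabla u^\star\|_2\le1$ for large $d$.

**The lower bound.** Suppose $\|\nabla(v-u^\star)\|_2\le a/8$. By (8),
$$g=a^{-1}\big(\varsigma_1\partial_{y_1}v+i\,\varsigma_2\partial_{y_2}v\big)$$
is within $1/4$ of $e(d\,x'\cdot x'')$ in $L^2(\Omega)$. Fix a value of $(y,x''')$ for which this remains true in the variables $(x',x'')$.

If $v$ has width $N$, then $g$ is now a sum of $N$ bounded ridge functions. If $v=\int e(\omega\cdot x)\,d\mu$, then $g$ has a representing measure of total variation at most $4\pi a^{-1}\int|\omega|\,d|\mu|$. Lemma 1 gives both bounds.

**Admissibility.** Define $\tilde L$ by (1) with $\tilde W$ in place of $W$. Apart from those of $\frac12|\zeta-\zeta_y|^2$, it has $O(1)$ coefficients, each a fixed multiple of a product of at most $p+1$ of the $\bar\varsigma_i$. Their norms and frequencies are at most $d^{3+o(1)}$. This gives part 1 of Assumption 1.

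For part 2 we use the following known fact. For $1<q<\infty$, the Riesz transform $\mathcal R=\nabla(-\Delta)^{-1/2}$ on the flat torus is bounded from $L^q$ to $L^q(\ell^2)$, with a constant independent of $d$ (Arcozzi, 1998). Hence the periodic projection $\mathcal P=\mathcal R\mathcal R^*$ is bounded on $L^q(\ell^2)$ uniformly in $d$. The Dirichlet projection reduces to the periodic one on $[-1,1]^d$: extend the $i$-th component evenly in $x_i$ and oddly in the other variables.

Let $g_t$ be an $A$-scheme run with $\tilde L$, and write $\tilde{\mathcal G}$ for its step. Let $z_t$ be the same scheme run with $G$. By (M3), $z_t\in\mathcal Z$. The set $\mathcal Z$ is invariant under $U_x$ and under sign changes, so $\nabla_\zeta L$ and $\nabla_\zeta\tilde L$ agree at $Z[z_t]$.

We claim that $g_t-Z[z_t]\to0$ in every $L^q$ with $q<\infty$. Assume this for an index $l$. With $C$ independent of $d$,
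$$|\nabla_\zeta\tilde L(x,\zeta)-\nabla_\zeta\tilde L(x,\zeta')|\le C(1+|\zeta|+|\zeta'|)^{p-1}|\zeta-\zeta'|.$$
By Hölder's inequality, both $\nabla_\zeta\tilde L(\cdot,g_l)$ and $\nabla_\zeta L(\cdot,g_l)$ differ from $\nabla_\zeta L(\cdot,Z[z_l])$ by $o(1)$ in every $L^q$. This is part 2 at index $l$.

By (7), $\tilde{\mathcal G}(g_l)-Z[G(z_l)]\to0$ in $L^2$. This difference is bounded in every $L^q$, so by interpolation it tends to zero in every $L^q$. Summing over $l<t$ with the coefficients $\gamma_{t,l}$ completes the induction.

**The polynomial energy.** If $\nabla^2\tilde W\succeq\kappa^{-1}I$, then $\nabla^2_\zeta\tilde L\succeq\kappa^{-1}I$ by (1). The corresponding energy $\tilde{\mathcal E}$ is strongly convex and lower semicontinuous, so it has a unique minimizer $\tilde u\in V$.

Put $Z=Z[z^\circ]$ and $I_0=\int(\tilde L(x,Z)-F\cdot Z)$. Pointwise strong convexity and (7) give
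$$\tilde{\mathcal E}(\tilde u)\ge I_0-o(1)\|\nabla\tilde u-Z\|_2+\tfrac1{2\kappa}\|\nabla\tilde u-Z\|_2^2.$$
By (6) and the bound on $\nabla w_{z^\circ}$, we also have $\tilde{\mathcal E}(\tilde u)\le\tilde{\mathcal E}(w_{z^\circ})=I_0+o(1)$. So (8) holds for $\tilde u$, and the lower bound follows as before. ∎

## B Proofs from Section 6.2

### B.1 Proof of Lemma 3

**Interpolation.** Let $q=2rsK$ and $H=((q+1)!)^2$. The rank-one matrix
$$P(t)=(1,t,\dots,t^{r-1})^\top(t^{r-1},\dots,t,1)$$
is a polynomial of degree $2r-2$ in $t$, and its coefficient of $t^{r-1}$ is $I$. For any set $S\subset[q]$ of $2r-1$ points, Lagrange interpolation gives
$$q!\,I=\sum_{v\in S}n_vP(v),\qquad n_v\in\mathbb Z,\qquad\sum_v|n_v|\le H.$$
Indeed, the denominator at $v$ divides $(v-1)!(q-v)!$, and hence $q!$. The coefficients of the numerator are at most $(q+1)!$ in size.

Consequently, for any real linear functional $\ell$, fewer than $2r-1$ points $v\in[q]$ satisfy $|\ell(P(v))|_{\mathbb T}<|\ell(q!I)|_{\mathbb T}/H$.

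For $v\in[q]^s$ put $P_v=P(v_1)\otimes\dots\otimes P(v_s)$. Apply the last observation to one tensor factor at a time. For every $X$, a fraction at least $(1-2r/q)^s\ge1-1/K$ of all $v$ satisfy
$$|\langle P_v,X\rangle|_{\mathbb T}\ge H^{-s}\,|\langle(q!)^sI,X\rangle|_{\mathbb T}.\tag{9}$$

**Amplification.** Let $B=5K\cdot K!\,H^s$. Draw $b_1,\dots,b_{m'}$ independently and uniformly from $[4KB]$, and put
$$\Delta(\theta)=\frac1{m'}\sum_l(1-\cos2\pi b_l\theta).$$
For $|\theta|_{\mathbb T}\ge1/(2B)$, summing a geometric series gives $\mathbb E\Delta(\theta)\ge1-1/(4K)$. The function $\Delta$ is $8\pi KB$-Lipschitz. Apply Hoeffding's inequality on a net of $O(K^2B)$ points. With $m'=O(K^2\log(KB))$, some choice of the $b_l$ has $\Delta\ge1-1/K$ on this whole range.

If $0<|\theta|_{\mathbb T}<1/(2B)$, choose an integer $l$ with $l|\theta|_{\mathbb T}\in[\frac1{2B},\frac1B]$ and use $\Delta(l\theta)\le l^2\Delta(\theta)$. Altogether,
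$$\Delta(\theta)\ge(1-1/K)\min\{1,B^2|\theta|_{\mathbb T}^2\}\qquad\text{for all }\theta.\tag{10}$$

**The code.** Let $M_1,\dots,M_m$ list the matrices $b_lP_v$, and let $M_0=K!\,(q!)^sI$. Since $\log B=O(r\log r)$, the size bounds hold.

Put $\theta_0=|\langle M_0,X\rangle|_{\mathbb T}$ and fix $j\le K$. As $j$ divides $K!$, we have $|\langle(q!)^sI,jX\rangle|_{\mathbb T}\ge\theta_0/K!$. Applying (9) to $jX$, and then (10), gives
$$\frac1m\sum_i\big(1-\cos2\pi j\langle M_i,X\rangle\big)\ge(1-1/K)^2\min\{1,25K^2\theta_0^2\}.$$

Positivity of the Fejér kernel gives $D\le1+1/K$, and also $D(\theta_0)\le2\pi^2K^2\theta_0^2$. So the minimum on the right is at least $D(\theta_0)/(1+1/K)$. Average over $j$ with weights $c_j$, and use $(1-1/K)^2/(1+1/K)\ge1-3/K$. ∎

### B.2 Proof of Lemma 4

The invariant function $h_0(w)=\max_{c\in\mathcal K}(\langle w,c\rangle-|c|^2/2)$ has gradient $\Pi$. So $0\preceq\nabla^2h_0\preceq I$ almost everywhere.

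Fix a smooth radial cutoff $0\le\chi\le1$, equal to one on the unit ball and supported in the ball of radius two, with the same profile in every dimension. Let $b=\Theta k$, where $\Theta$ is large in terms of $R_0$ and $\delta$. Then $h_1=\chi(\cdot/b)h_0$ has gradient $O(R_0)$, and its Hessian lies between $-O(R_0/b)I$ and $(1+O(R_0/b))I$.

Let $\psi$ be the multiple of $(1-|\omega|/b)_+$ with $\|\psi\|_2=1$. Then $\varphi=|\hat\psi|^2$ is a radial probability density with spectrum in the ball of radius $2b$, and
$$\int|w|^2\varphi=\frac{\|\nabla\psi\|_2^2}{4\pi^2}=\frac{(k+1)(k+2)}{8\pi^2b^2}\le\Theta^{-2}.$$

Put $h_2=h_1*\varphi$. The point $(\Pi*\varphi)(w)$ lies in $\mathcal K$ and is within $1/\Theta$ of $\Pi(w)$. For $|w|\le R_0$ it differs from $\nabla h_2(w)$ by $O(R_0/(\Theta b)^2)$, by Markov's inequality. So $h_2$ satisfies the Hessian bounds and (3) with $\delta/2$ in place of $\delta$. Also $|\hat h_2|\le\|h_1\|_1$, and $\hat h_2$ is supported in the ball of radius $2b$. This proves (B) with $h=h_2$.

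For (P), let $P$ be the least even integer above $80\pi bR_0$. Let $h_3$ be the Taylor polynomial of $h_2$ at $0$ of degree $P+1$, which is invariant. By Bernstein's inequality, each directional derivative increases the supremum of a function with this spectrum by a factor of at most $4\pi b$. Thus, for all $w$,
$$\|\nabla^2(h_3-h_2)(w)\|\le2(4\pi b|w|)^P/P!.$$
Set
$$\tilde h=h_3-2(4\pi b)^P|w|^{P+2}/P!.$$
Since $\nabla^2|w|^{P+2}\succeq|w|^PI$, we have $\nabla^2\tilde h\preceq\nabla^2h_2$ everywhere.

On $|w|\le2R_0$, the function $\tilde h-h_2$, its gradient and its Hessian have norm $O(R_0^2P^23^{-P})$. For large $\Theta$ this is an arbitrarily small multiple of $\delta/k$, uniformly in $k$. Take $h=h_2+\chi(\cdot/R_0)(\tilde h-h_2)$. ∎

### B.3 Proof of Lemma 5

**Parameters.** Choose $\rho_1\in(\rho,\rho_\kappa)$, and then $K\ge4$ with $\sigma:=\sqrt{1-3/K}>\rho/\rho_1$. Put
$$\alpha=\frac{1+\rho_1}2,\qquad\beta=\frac{(1+\rho_1)^2}{2\rho_1},\qquad\psi(t)=(\beta-t)(\beta-t-1).$$
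Then $\psi>0$ on $[-1,1]$, and
$$\psi(\alpha)=\frac{\alpha(1-\alpha)}{\rho_1^2},\qquad1-\frac2\beta=\Big(\frac{1-\rho_1}{1+\rho_1}\Big)^2>\frac1\kappa.\tag{11}$$

Below, $C,C_0,C_1$ depend only on $\rho_1$. We use Lemma 4 with $R_0=C_0A$ for a large $C_0$, and with $\delta$ small in terms of $\kappa,\rho,\rho_1,K,A$. None of these constants depends on $r$ or $T$. Take $M_0,\dots,M_m$ from Lemma 3, and let $\phi=(\sqrt{c_j})_j\in\mathbb C^K$.

**One gate.** The gate space $(\mathbb C^K)^m\times\mathbb C^K$ has $m$ input blocks, one output block, and real dimension $k=2K(m+1)$. Let $U_{\rm g}(X)$ multiply input coordinate $(i,j)$ by $e(j\langle M_i,X\rangle)$, and output coordinate $j$ by $e(j\langle M_0,X\rangle)$.

The gate depends on a vector $\xi\in[-1,1]^K$, which will record the force that the parent gate exerts on the output. Define $\lambda=\lambda(\xi)>0$ by $\lambda^2\max_j\psi(\xi_j)=\sigma^2\alpha(1-\alpha)$. By (11),
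$$C^{-1}\le\lambda\le C,\qquad\lambda^{-2}\le(\sigma\rho_1)^{-2}+C\max_j|\xi_j-\alpha|.\tag{12}$$

Let $w^\circ=(\phi/\sqrt m,\dots,\phi/\sqrt m;\lambda\phi)$. Obtain $w^\sharp$ from $w^\circ$ by multiplying each input coordinate by $\alpha$, and output coordinate $j$ by $\beta-\xi_j$. Let $\mathcal K$ be the closed convex hull of the points $U_{\rm g}(X)w^\sharp$. It lies in a ball of radius $C$, and it is invariant under every $U_{\rm g}(X)$ and under complex conjugation. By (2) and the choice of $\lambda$,
$$\langle w^\circ-w^\sharp,\,U_{\rm g}(X)w^\sharp-w^\sharp\rangle=-\frac{\alpha(1-\alpha)}m\sum_iD(\langle M_i,X\rangle)+\lambda^2\sum_jc_j\psi(\xi_j)\big(1-\cos2\pi j\langle M_0,X\rangle\big)\le0.$$
Hence $\Pi(w^\circ)=w^\sharp$.

Take $h$ from Lemma 4, in version (P) or (B) as required. Conjugation invariance makes $\nabla h(w^\circ)$ real. It is therefore obtained from $w^\circ$ by multiplying input coordinate $(i,j)$ by a real number $\xi'_{ij}$, and output coordinate $j$ by a real number $\beta'_j$. From (3) and $c_j\ge K^{-2}$,
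$$|\xi'_{ij}|\le\alpha+\delta\le1,\qquad\frac1m\sum_i\max_j|\xi'_{ij}-\alpha|\le K\delta,\qquad|\beta'_j+\xi_j-\beta|\le CK\delta.\tag{13}$$
The first bound uses $k\ge K\sqrt m$, and the fact that input coordinate $(i,j)$ has modulus at most $\alpha\sqrt{c_j/m}$ on $\mathcal K$.

**The tree.** The nodes are the words $v\in[m]^t$ with $0\le t\le T$. Node $v$ carries a block $z_v\in\mathbb C^K$, whose coordinates have the matrices
$$Q_{v,j}=j\,M_{v_1}\otimes\dots\otimes M_{v_t}\otimes M_0^{\otimes(T-t)}.$$
These are multiples of $I$ at the root and have rank one at the leaves. We list the root's first coordinate first. The bounds on $J$ and on the entries are immediate.

Start at the root with $\xi_\emptyset=0$ and a scale $a_\emptyset>0$. At an internal node $v$, let $h_v,\lambda_v,\xi'_v,\beta'_v$ be the gate data for $\xi_v$, and set
$$b_v=a_v/\lambda_v,\qquad a_{vi}=b_v/\sqrt m,\qquad\xi_{vi}=(\xi'_{v,ij})_j.$$
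Write $w_v=(z_{v1},\dots,z_{vm};z_v)$, and define
$$W_0(z)=\frac12\sum_{v,j}\mu_{v,j}|z_{v,j}|^2-\frac1\beta\sum_{v\text{ internal}}b_v^2\,h_v(w_v/b_v).$$
Here $\mu_{v,j}=(\xi_{v,j}+\beta'_{v,j})/\beta$ at internal nodes, and $\mu_{v,j}=1$ at leaves. By (13), $|\mu_{v,j}-1|\le CK\delta$.

**Property (M1).** Each coordinate occurs in at most two gates, so
$$(1-2/\beta-CK\delta)I\preceq\nabla^2W_0\preceq(1+CK\delta)I.$$
Put $W=W_0/(1+CK\delta)$. By (11), it has the required Hessian bounds for small $\delta$.

The map $U(Y)$ acts on $w_v$ as $U_{\rm g}(X)$, where $X$ represents the linear functional
$$M\mapsto\langle M_{v_1}\otimes\dots\otimes M_{v_t}\otimes M\otimes M_0^{\otimes(T-t-1)},Y\rangle.$$
So $W$ is invariant.

**Property (M2).** Let $z_v^\circ=a_v\phi$. At this point each $w_v/b_v$ equals the point $w^\circ$ of its gate. By the choice of $\mu_{v,j}$, the gradient $\nabla W(z^\circ)$ vanishes at all internal nodes. At a leaf, $|F_v^\circ|\le2a_v$.

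Let $E_t=\sum_{|v|=t}a_v^2$, so that $E_{t+1}=\sum_{|v|=t}a_v^2\lambda_v^{-2}$. We have $E_1\le CE_0$. Siblings share the same $a_v$, so for $t\ge1$, (12) and (13) give
$$E_{t+1}\le\big((\sigma\rho_1)^{-2}+CK\delta\big)E_t\le\rho^{-2}E_t.$$
Thus $|z^\circ|=O(\rho^{-T}a_\emptyset)$. Scale $a_\emptyset$ so that $|z^\circ|=1/2$. The amplitude $\sqrt{c_1}\,a_\emptyset$ is then at least $c\rho^T$.

**Version (P).** Suppose $|w_v/b_v|\le R_0$ for every internal $v$. On $\mathcal K$, input blocks have norm at most $1/\sqrt m$ and the output block has norm at most $C$. By the second bound in (3), the gates together contribute at most $C_1a_v$ to block $v$ of $\nabla W(z)$. The constant $C_1$ does not depend on $R_0$. Therefore
$$|G(z)_v|\le CK\delta\,|z_v|+(C_1+2)a_v.$$

Let $\mathcal Z=\{z:|z_v|\le A(C_1+3)a_v\text{ for all }v\}$. For large $C_0$ the condition $|w_v/b_v|\le R_0$ holds on $\mathcal Z$. For small $\delta$ we then get $G(\mathcal Z)\subset A^{-1}\mathcal Z$.

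Replacing each $h_v$ by $\tilde h_v$ gives a polynomial $\tilde W$ that equals $W$ on $\mathcal Z$. Its degree is $O(k)\le r^{s+2}$ for large $r$. The lower bound on the Hessian used only $\nabla^2h_v\preceq(1+\delta)I$, so it holds for $\tilde W$ everywhere.

**Version (B).** We have $k^{-O(T)}\le b_v\le1$. The claim follows by rescaling Lemma 4(B). ∎

## C Proof of Theorem 2(b)

We use Taylor and Drori (2023, Theorem 3 and Section 2.2), stated here in our notation. There are scalars $\beta_t\to\rho_\kappa$ and $\delta_t\to\sqrt\kappa$, depending only on $\kappa$ and with $\beta_0=0$, with the following property. Let $\mathcal G$ be the unit gradient step of a $1$-smooth, $\kappa^{-1}$-strongly convex function with minimizer $g^\star$. Then the iteration $\bar g_0=0$,
$$g_t=(1-\beta_t)\bar g_t+\beta_t\mathcal G(g_{t-1}),\qquad\bar g_{t+1}=\Big(1-\frac{\delta_t}\kappa\Big)\bar g_t+\frac{\delta_t}\kappa g_t-\delta_t\big(g_t-\mathcal G(g_t)\big)$$
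satisfies $\|\bar g_T-g^\star\|\le\sqrt\kappa\,(1-\kappa^{-1/2})^T\|g^\star\|$. The result applies on $\nabla V$, by restriction to the span of $g^\star$ and the finitely many $\mathcal G(g_t)$ involved.

After substituting for $g_t$, the coefficient of $\bar g_t$ in $\bar g_{t+1}$ tends to $-(1-\kappa^{-1/2})$. The coefficients of $\mathcal G(g_t)$ and $\mathcal G(g_{t-1})$ are bounded. So $(g_t)$ is an $A_\kappa$-scheme for some finite $A_\kappa$.

Choose $T=T_++O_\kappa(1)$ so that the error is at most $\epsilon/3$, and run the same iteration with $\tilde L$. Part 2 of Assumption 1 and the Lipschitz property of $\mathcal G$ show, by induction, that the two runs differ by $o(1)$. Hence the new $\bar g_T$ equals $\nabla v$ for a mean-zero trigonometric polynomial $v$, and its error is at most $\epsilon/2$ for large $d$.

Measure vector fields by $\sum_{i,\omega}|\hat g_i(\omega)|$. Let $b_t\ge1$ be the least bound on all iterates up to time $t$ in this norm. The $\ell^1$ norm of Fourier coefficients is submultiplicative. The operator $\mathcal P$ is an orthogonal projection at each frequency, so it costs a factor of at most $\sqrt d$. Therefore $b_{t+1}\le d^{11}b_t^p$ for large $d$, and
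$$\|v\|_{\mathcal B}\le\|v\|_{\rm per}\le b_T\le d^{11p^T}.$$

Finally, sample the Fourier terms of $v$ with probabilities proportional to $|\omega||\hat v(\omega)|$ and take real parts, as in Barron (1993). With $N$ samples, the mean squared gradient error is at most $b_T^2/N$. So $\mathsf N_\epsilon\le\lceil4b_T^2/\epsilon^2\rceil\le d^{23p^T}$. For small $\epsilon$ we have $23p^T\le p^{(1+\eta)T_+}$ for all $p\ge2$. ∎

## D Proof of Proposition 4

Use a binary tree of depth $T\ge2$ with one complex coordinate per node. Let $Q_v$ be the $2^T\times2^T$ diagonal indicator matrix of the leaves below $v$, so that $Q_v=Q_{v1}+Q_{v2}$. With $\chi$ as in B.2, put
$$h(w)=\chi(w/2)\operatorname{Re}(w_1w_2\overline{w_3})\qquad\text{on }\mathbb C^3.$$
For a small $\delta>0$, let $a_t=\delta^{-t}a_0$ and
$$W_0(z)=\frac12\sum_v\mu_v|z_v|^2-\delta\sum_{v\text{ internal}}a_{|v|+1}^2\,h\Big(\frac{(z_{v1},z_{v2},z_v)}{a_{|v|+1}}\Big),$$
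where $\mu_v=1$ at the root and $\mu_v=1+\delta^2$ elsewhere.

This function is invariant, and $\nabla^2W_0=I+O(\delta)$. So $W=W_0/(1+C\delta)$ satisfies (M1) when $\delta$ is small in terms of $\kappa$.

At $z_v^\circ=a_{|v|}$, an internal node's own gate contributes $-a_{|v|}$ to $\nabla W_0$. Its parent's gate, if there is one, contributes $-\delta^2a_{|v|}$. Hence the gradient vanishes off the leaves. Normalizing $|z^\circ|=1/2$ gives (M2) with amplitude $a_0\ge(\delta/2)^T/3$.

On $\mathcal Z=\{z:|z_v|\le a_{|v|}\}$ the cutoffs equal one, so $W$ is cubic there. Each coordinate of $G$ is then a polynomial in $z,\bar z$ with nonnegative coefficients. Thus $|G(z)_v|\le G(z^\circ)_v=a_{|v|}$, and the model is $(2,1)$-polynomial.

Apply Lemma 2 with $n=2^T$, where $T$ is the largest integer such that $(\delta/2)^T\ge24\epsilon$. ∎
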